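# Admissibility and Shrinkage Priors for Prediction of Displaced Thermal States

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction of a $k$-mode displaced thermal state, with unknown amplitude and known temperature, from a measurement on another such state. Coherent states are included. The loss is the relative entropy, and the form of the predictive density operator is unrestricted. We prove a sharp lower bound on the conditional Holevo mutual information that holds for every measurement. The heterodyne measurement with the uniform prior is minimax, and we show that it is admissible among all measurements and predictive density operators if and only if $k=1$. When the heterodyne measurement is fixed, a predictive density operator with bounded risk is admissible if and only if it is generalized Bayes with a recurrent marginal density. We give priors that are minimax and admissible in this second sense for every $k\ge2$, and proper ones for $k\ge3$. In contrast to classical prediction, a superharmonic prior need not be minimax: there is a counterexample for every $k\ge2$ and every temperature.

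**Keywords:** admissibility; conditional Holevo mutual information; latent information prior; predictive density operator; superharmonic prior

## 1. Introduction

A Bayesian estimate of a quantum state depends on two choices, the prior and the measurement. Under the relative entropy loss, Tanaka and Komaki [1] showed that the Bayes estimate is the posterior mean of the state, called the Bayesian predictive density operator. For finite-dimensional systems, Koyama, Matsuda and Komaki [2] showed that limits of such operators form an essentially complete class. They obtained minimax operators from latent information priors, which maximize the conditional Holevo mutual information, and they found minimax measurements for one qubit. See [3] for Bregman losses and [4] for Haar-distributed pure states. These results do not tell us which limits of Bayes procedures are admissible, or whether a minimax procedure can be improved at every state.

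In classical statistics, these questions lead to shrinkage priors. Suppose that we predict $y\sim\mathrm N_p(\theta,v_yI)$ from $x\sim\mathrm N_p(\theta,v_xI)$ under the Kullback–Leibler loss. The predictive density $\hat p_{\mathrm U}$ based on the uniform prior is minimax. Komaki [5] proved that Stein's prior $|\theta|^{2-p}$ improves on it when $p\ge3$. George, Liang and Xu [6] extended minimaxity to all superharmonic priors by means of the identity

$$R(\theta,\hat p_{\mathrm U})-R(\theta,\hat p_\pi)=\mathbb E\log m_\pi(w;v_w)-\mathbb E\log m_\pi(x;v_x).\tag{1}$$

Here, $w$ is the sufficient statistic of $(x,y)$, $v_w$ is its variance, and $m_\pi$ denotes marginal densities. Brown, George and Xu [7] gave a complete class theorem and sufficient conditions for admissibility. For point estimation with bounded risk, Brown [8] characterized admissibility by the recurrence of a diffusion.

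Now, we consider the quantum version of this problem, in which both normal distributions are replaced by displaced thermal states. The derivation of (1) breaks down, because predictive density operators based on different priors do not commute. In addition, the measurement can be changed. We obtain three groups of results.

- **All measurements.** A sharp information inequality (Theorem 1) shows that the standard minimax procedure cannot be improved for one mode. For two or more modes, it bounds the improvement at large amplitudes (Theorem 2). It also identifies the latent information priors on large balls (Corollary 1).
- **Admissibility.** For the heterodyne measurement and bounded risk, Brown's recurrence condition characterizes the admissible predictive density operators (Theorem 3).
- **Shrinkage.** The quantum analogue of the theorem of George, Liang and Xu is false (Theorem 4). Nevertheless, minimax priors that are admissible for the heterodyne measurement exist for every $k\ge2$ (Theorem 5). Stein's prior is one of them under an explicit condition on $k$ and the target state. For $k\ge3$, a fixed smoothing of Stein's prior works for every target state in the model (Theorem 6).

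In place of (1), we bound the difference of two operator logarithms from both sides by an explicit Markov kernel (Lemma 4). This kernel contains a random phase, which causes the failure of the superharmonic criterion.

Tanaka and Komaki [1] treated Gaussian priors with the heterodyne measurement. The optimality of this measurement for Gaussian priors is known from the theory of Gaussian discord [9], so the minimaxity statement in Theorem 2 is essentially known. The James–Stein estimator has been applied to quantum measurement data in [10–12]. Those papers concern the squared error of a parameter estimate, whereas our estimates are arbitrary density operators.

## 2. Preliminaries

### 2.1. Displaced Thermal States

We identify $\mathbb C^k$ with $\mathbb R^{2k}$, and $\nabla$, $\Delta$ and the dot product refer to $\mathbb R^{2k}$. The Lebesgue measure is normalized so that

$$\phi_v(x)=v^{-k}e^{-|x|^2/v}$$

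is a probability density. We put $\phi=\phi_1$, interpret $\phi_0$ as a point mass, and write $\mathrm{CN}(\zeta,v)$ for the law with density $\phi_v(\cdot-\zeta)$.

Let $a_1,\dots,a_k$ be annihilation operators and $|y\rangle$ the coherent vectors, so that $\int|y\rangle\langle y|\,dy=I$. The displaced thermal state with amplitude $z$ and thermal photon number $n\ge0$ is

$$\tau_n(z)=\int\phi_n(y-z)|y\rangle\langle y|\,dy=e^{-|z|^2/(n+1)}\,e^{\sum_jz_ja_j^\dagger/(n+1)}\,\tau_n(0)\,e^{\sum_j\bar z_ja_j/(n+1)}.\tag{2}$$

It satisfies $\operatorname{Tr}\tau_n(z)\tau_{n'}(z')=\phi_{n+n'+1}(z-z')$. Its von Neumann entropy is $S(\tau_n(z))=kg(n)$, where

$$g(n)=(n+1)\log(n+1)-n\log n=1+\int_0^1\log(n+v)\,dv.\tag{3}$$

For $n>0$, we have $-\log\tau_n(z)=k\log(n+1)+g'(n)\sum_j(a_j-z_j)^\dagger(a_j-z_j)$. Hence,

$$-\operatorname{Tr}\tau_\nu(y)\log\tau_n(z)=kg(n)+g'(n)\{|y-z|^2+k\nu-kn\}.\tag{4}$$

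For a state $\sigma$ and a bounded operator $\rho\ge0$,

$$\operatorname{Tr}\sigma\log\rho=\int_0^\infty\{(1+r)^{-1}-\operatorname{Tr}\sigma(\rho+r)^{-1}\}\,dr.\tag{5}$$

This quantity is increasing and concave in $\rho$. By Fatou's lemma, it is upper semicontinuous in norm on $0\le\rho\le I$.

### 2.2. Quantum State Prediction

Fix $\nu_X\ge0$, $\nu\ge0$ and $s>0$. The systems X and Y are in the state $\sigma^X_\theta\otimes\sigma_\theta$, where

$$\sigma^X_\theta=\tau_{\nu_X}(\sqrt{1+\nu_X}\,\theta),\qquad\sigma_\theta=\tau_\nu(\sqrt s\,\theta),\qquad\theta\in\mathbb C^k.$$

Two copies of one state correspond to $\nu_X=\nu$ and $s=1+\nu$. A procedure consists of a positive operator-valued measure (POVM) $E$ on X and a measurable map from its outcome $x$ to a density operator $\rho(x)$ on Y. Its risk is

$$R_E(\theta,\rho)=\mathbb E_\theta D(\sigma_\theta\|\rho(x)),\qquad D(\sigma\|\rho)=\operatorname{Tr}\sigma(\log\sigma-\log\rho).$$

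A procedure dominates another if its risk is nowhere larger and somewhere smaller. It is *admissible* if no procedure dominates it.

The Bayesian predictive density operator is $\rho_\pi(x)=\int\sigma_\theta\,d\pi(\theta\mid x)$. For a finite prior $\pi$ with compact support, let $p_\pi$ be the marginal measure of $x$. Since $\operatorname{Tr}\sigma\log\rho$ is linear in $\sigma$, we have, as in [1,2],

$$\int R_E(\theta,\rho)\,d\pi=I_E(\pi)+\int D(\rho_\pi(x)\|\rho(x))\,dp_\pi(x),\tag{6}$$

where $I_E(\pi)=\int\{S(\rho_\pi(x))-kg(\nu)\}\,dp_\pi(x)<\infty$. For a probability measure $\pi$, this is the conditional Holevo mutual information.

### 2.3. Notations

The rescaled heterodyne measurement gives $x\sim\mathrm{CN}(\theta,1)$. For this measurement we omit the subscript $E$. A prior is then any nonzero measure such that

$$m_\pi(x)=\int\phi(x-\theta)\,d\pi(\theta)<\infty\quad\text{for all }x.$$

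The posterior mean of $\theta$ is $\delta_\pi(x)=x+\frac12\nabla\log m_\pi(x)$. We say that $\rho$ is *admissible for the heterodyne measurement* if no procedure using this measurement dominates it.

We put

$$N=\nu+s,\qquad c=sg'(N),\qquad R_{\mathrm U}=k\{g(N)-g(\nu)\}.$$

The uniform prior gives $\rho_{\mathrm U}(x)=\tau_N(\sqrt s\,x)$. From (4), every estimator $\delta$ satisfies

$$R(\theta,\rho_{\mathrm U}\circ\delta)=R_{\mathrm U}+c\{\mathbb E_\theta|\delta(x)-\theta|^2-k\}.\tag{7}$$

In particular, $\rho_{\mathrm U}$ has the constant risk $R_{\mathrm U}$. The letter $C$ denotes positive constants that may change from line to line.

## 3. Minimax Prediction over All Measurements

In this section, the measurement is arbitrary. We need two lemmas. The first is a theorem of De Palma, Trevisan and Giovannetti.

**Lemma 1** ([13])**.** *Let $0<\eta<1$, and let $\Phi$ be the one-mode attenuator that maps $\tau_n(z)$ to $\tau_{\eta n+\nu}(\sqrt\eta\,z)$. Every one-mode state $\rho$ with finite energy satisfies $S(\Phi(\rho))\ge g(\eta g^{-1}(S(\rho))+\nu)$.*

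Let $h(f)=-\int f\log f\,d\theta$, and put $\Gamma(t)=g(\nu+se^{t-1})$. By (3), $\Gamma$ is increasing and convex.

**Lemma 2.** *Every probability density $f$ on $\mathbb C^k$ with compact support satisfies*

$$S\Big(\int f(\theta)\sigma_\theta\,d\theta\Big)\ge k\,\Gamma(h(f)/k).$$

**Proof.** If $h(f)=-\infty$, this is the concavity of $S$. Suppose that $h(f)$ is finite, and first let $k=1$. Put $\omega_t=\int f(\theta)|\sqrt t\,\theta\rangle\langle\sqrt t\,\theta|\,d\theta$ for $t>s$. The Berezin–Lieb inequality $S(\int P(y)|y\rangle\langle y|\,dy)\ge h(P)$ gives $S(\omega_t)\ge h(f)+\log t$. Since $g(n)\le1+\log(1+n)$,

$$g^{-1}(S(\omega_t))\ge te^{h(f)-1}-1.$$

The attenuator with $\eta=s/t$ maps $\omega_t$ to $\int f\sigma_\theta\,d\theta$. We apply Lemma 1 and let $t\to\infty$.

For general $k$, we use a chain rule argument of the type in [14]. Given $\theta_1,\dots,\theta_{j-1}$, the mode $Y_j$ is in a product state with $Y_1,\dots,Y_{j-1}$. The concavity of conditional entropy, the one-mode case and Jensen's inequality give

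$$S(Y_j\mid Y_1,\dots,Y_{j-1})\ge\Gamma\big(h(\theta_j\mid\theta_1,\dots,\theta_{j-1})\big).$$

We sum over $j$ and use the convexity of $\Gamma$ again. □

**Theorem 1.** *Let $\psi$ be a real Lipschitz function with compact support and $\int\psi^2d\theta=1$. Put $d\pi=\psi^2d\theta$ and $J=\int|\nabla\psi|^2d\theta$. Then, for every POVM $E$,*

$$I_E(\pi)\ge k\,g\Big(\nu+\frac{sk}{k+J}\Big)-kg(\nu)\ge R_{\mathrm U}-cJ.\tag{8}$$

**Proof.** We bound the conditional entropy $h(\theta\mid x)$ by the method of Efroimovich [15]. Suppose first that $E$ has finitely many outcomes, and put $p_x(\theta)=\operatorname{Tr}E_x\sigma^X_\theta$. From (2), $\partial\sigma^X_\theta/\partial\theta_j=A_j\sigma^X_\theta$, where

$$A_j=a_j^\dagger/\sqrt{1+\nu_X}-\bar\theta_j,\qquad\operatorname{Tr}A_j\sigma^X_\theta A_j^\dagger=1.$$

The Cauchy–Schwarz inequality gives $|\partial p_x/\partial\theta_j|^2\le p_x\operatorname{Tr}E_xA_j\sigma^X_\theta A_j^\dagger$. Thus, $\sqrt{p_x}$ is Lipschitz and $\sum_x|\nabla\sqrt{p_x}|^2\le k$ almost everywhere.

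Let $f_x$ be the posterior density. Since $\sum_xp_x=1$,

$$\mathbb E\int|\nabla\sqrt{f_x}|^2d\theta=\sum_x\int|\nabla(\psi\sqrt{p_x})|^2d\theta\le J+k.$$

Stam's inequality (see [16]) states, in our normalization, that $e^{h(f)/k-1}\int|\nabla\sqrt f|^2d\theta\ge k$. By Jensen's inequality,

$$h(\theta\mid x)/k-1\ge\log\frac{k}{k+J}.$$

This extends to every POVM, because the mutual information between $\theta$ and $x$ is the supremum over finite partitions of the outcome space.

Applying Lemma 2 to each posterior and using the convexity of $\Gamma$, we obtain the first inequality of (8). The middle expression is convex in $J$, and its tangent at $J=0$ is $R_{\mathrm U}-cJ$. □

The first bound in (8) is sharp. For the Gaussian prior $\phi_v$, we have $J=k/v$, and the heterodyne measurement gives exactly the value in (8).

**Theorem 2.**

(1) *The minimax risk over all procedures is $R_{\mathrm U}$.*

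(2) *The heterodyne measurement with $\rho_{\mathrm U}$ is admissible if and only if $k=1$.*

(3) *For $k\ge2$, every procedure satisfies*

$$\liminf_{|\theta|\to\infty}|\theta|^2\{R_{\mathrm U}-R_E(\theta,\rho)\}\le c(k-1)^2.\tag{9}$$

**Proof.** From (6) and (8), every procedure and every Lipschitz $\psi$ with compact support satisfy

$$\int\{R_{\mathrm U}-R_E(\theta,\rho)\}\psi^2d\theta\le c\int|\nabla\psi|^2d\theta.\tag{10}$$

Dilating $\psi$ proves part (1).

Suppose that $R_{\mathrm U}-R_E\ge c'/|\theta|^2$ for all large $|\theta|$. By (10) and scaling, $c'\int\psi^2/|\theta|^2\le c\int|\nabla\psi|^2$ for all $\psi$ supported away from the origin. The best constant in Hardy's inequality on $\mathbb R^{2k}\setminus\{0\}$ is $(k-1)^2$. This proves part (3).

For $k\ge2$, substituting the James–Stein estimator into (7) shows that $\rho_{\mathrm U}$ is inadmissible. Let $k=1$, and suppose that $R_E(\theta,\rho)\le R_{\mathrm U}$ for all $\theta$. Take $\psi=1$ for $|\theta|\le n$, $\psi=2-\log|\theta|/\log n$ for $n\le|\theta|\le n^2$, and $\psi=0$ elsewhere. The right side of (10) is $O(1/\log n)$, so $R_E=R_{\mathrm U}$ almost everywhere.

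It remains to show that a bounded risk function is continuous. By (2), $\sigma^X_\theta\otimes\sigma_\theta=e^{-\alpha|\theta|^2}\Psi(\theta)\Psi(\theta)^\dagger$ for some $\alpha>0$ and an entire function $\Psi$ with values in the Hilbert–Schmidt operators. Define the bounded operators $W_n=\int E(dx)\otimes\min\{n,-\log\rho(x)\}$. Then

$$\|W_n^{1/2}\Psi(\theta)\|_2^2\uparrow e^{\alpha|\theta|^2}\{R_E(\theta,\rho)+kg(\nu)\}.$$

The entire functions $W_n^{1/2}\Psi$ are locally uniformly bounded, so they are equicontinuous by Cauchy's estimates. Hence, the limit is continuous. □

Theorem 5 below shows that equality in (9) is attained. Theorem 1 also gives a quantum version of the second-order minimax theorem of Levit [17] and Bickel [18]. Let $\lambda$ be the lowest Dirichlet eigenvalue of $-\Delta$ on the unit ball, and let $\psi_0$ be its normalized eigenfunction.

**Corollary 1.** *As $L\to\infty$,*

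$$\inf_{E,\rho}\sup_{|\theta|\le L}R_E(\theta,\rho)=R_{\mathrm U}-c\lambda L^{-2}+o(L^{-2}).$$

*If $\hat\pi_L$ is a latent information prior on $\{|\theta|\le L\}$ for the heterodyne measurement, then the law of $\theta/L$ under $\hat\pi_L$ converges weakly to $\psi_0^2\,d\theta$.*

**Proof.** Theorem 1 with $\psi=L^{-k}\psi_0(\cdot/L)$ shows that the minimax risk and $I(\hat\pi_L)$ are both at least $R_{\mathrm U}-c\lambda L^{-2}$.

For a smooth function $V$ and $b>1$, let $\lambda(V,b)$ and $\psi>0$ be the lowest Dirichlet eigenvalue and eigenfunction of $-\Delta+V$ on the ball of radius $b$. Choose a smooth vector field $\gamma$ with compact support that equals $\nabla\log\psi$ near the closed unit ball. There, $\operatorname{div}\gamma+|\gamma|^2=V-\lambda(V,b)$. For $\delta(x)=x+\gamma(x/L)/L$, Stein's identity and (7) give

$$R(\theta,\rho_{\mathrm U}\circ\delta)=R_{\mathrm U}+cL^{-2}\{V(\theta/L)-\lambda(V,b)\}+O(L^{-3})$$

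uniformly in $|\theta|\le L$. Taking $V=0$ and $b\downarrow1$ proves the first assertion.

The integral of this risk with respect to $\hat\pi_L$ is at least $I(\hat\pi_L)$. Hence, $\liminf\int V(\theta/L)\,d\hat\pi_L\ge\lambda(V,1)-\lambda$. We replace $V$ by $tV$ and let $t\to0$ from both sides. Since $\lambda(tV,1)=\lambda+t\int V\psi_0^2d\theta+o(t)$, the second assertion follows. □

## 4. Admissible Predictive Density Operators

From now on, we use the heterodyne measurement. We call a positive continuous function $m$ *recurrent* if

$$\inf_j\int|\nabla j|^2m\,dx=0,$$

where $j$ ranges over Lipschitz functions with compact support such that $j\ge1$ on the unit ball. For smooth $m$, this is the variational form of recurrence of the diffusion generated by $\Delta+\nabla\log m\cdot\nabla$ [8]. If $m$ is bounded above and below by positive multiples of $(1+|x|)^{-2a}$, then it is recurrent if and only if $\int_1^\infty r^{2a-2k+1}dr=\infty$, that is, $a\ge k-1$.

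**Lemma 3.** *If $\rho_\pi$ has bounded risk, then $\sup_x\int e^{\alpha|\theta-x|}d\pi(\theta\mid x)<\infty$ for every $\alpha>0$. In particular, $\nabla\log m_\pi$ and the posterior covariance matrix are bounded.*

**Theorem 3.** *Let $\rho$ be a predictive density operator with bounded risk. Then $\rho$ is admissible for the heterodyne measurement if and only if $\rho=\rho_\pi$ almost everywhere for a prior $\pi$ such that $m_\pi$ is recurrent.*

Lemma 3 and Theorem 3 are proved in Appendix A. No symmetry or smoothness of the prior is assumed.

## 5. Shrinkage Priors

In this section, we compare $\rho_\pi$ with $\rho_{\mathrm U}$ at each $\theta$. Let $T$ be the logistic random variable with $\mathbb Ee^{i\omega T}=\omega/\sinh\omega$, and put

$$U=e^{ig'(N)T/2},\qquad\kappa=\frac{s}{\sqrt{N(N+1)}}<1.$$

The law of $U$ is invariant under conjugation and has full support on the unit circle. Also, $\kappa\,\mathbb EU=c$. Let $K_{\theta,\zeta}$ be the law of

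$$\theta'=\zeta+\kappa U(\theta-\zeta)+\sqrt{1-\kappa^2}\,z',\tag{11}$$

where $z'\sim\mathrm{CN}(0,1)$ is independent of $U$. We write $K_{\theta,\zeta}[f]$ for the mean of $f(\theta')$.

**Lemma 4.** *Let $f>0$, and suppose that $f$ and $1/f$ are integrable under $\mathrm{CN}(\zeta,1)$. Put $\omega_f=\int f(\theta')\phi(\theta'-\zeta)\sigma_{\theta'}\,d\theta'$. Then*

$$-\log K_{\theta,\zeta}[1/f]\le\operatorname{Tr}\sigma_\theta\{\log\omega_f-\log\rho_{\mathrm U}(\zeta)\}\le\log K_{\theta,\zeta}[f].$$

**Proof.** By displacement, we may assume $\zeta=0$. Then $\omega_1=\rho_{\mathrm U}(0)=\tau_N(0)$. For $r>0$, put $A=\omega_1+r$ and $B=\omega_f+r$. Since $\left(\begin{smallmatrix}f&1\\1&1/f\end{smallmatrix}\right)\ge0$, we have

$$\begin{pmatrix}B&A\\A&\omega_{1/f}+r\end{pmatrix}\ge0.$$

Hence, $AB^{-1}A\le\omega_{1/f}+r$. Also, $AB^{-1}A\ge2A-B$, because $(A-B)B^{-1}(A-B)\ge0$. Therefore,

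$$A^{-1}(\omega_1-\omega_{1/f})A^{-1}\le A^{-1}-B^{-1}\le A^{-1}(\omega_f-\omega_1)A^{-1}.$$

From (5),

$$1-K[1/f]\le\operatorname{Tr}\sigma_\theta(\log\omega_f-\log\omega_1)\le K[f]-1,$$

where $K$ is the probability measure with density $\phi(\theta')\int_0^\infty\operatorname{Tr}\sigma_\theta A^{-1}\sigma_{\theta'}A^{-1}dr$. Replacing $f$ by $tf$ and optimizing over $t>0$ gives the logarithmic bounds.

It remains to identify $K$. Put $q=N/(N+1)$. The eigenvalue of $\omega_1$ on the $n$-photon subspace is $p_n=(N+1)^{-k}q^n$. As in [19], we write

$$\int_0^\infty\frac{dr}{(p_n+r)(p_l+r)}=\frac{\mathbb EU^{n-l}}{\sqrt{p_np_l}}.$$

Expanding coherent vectors in photon number gives an absolutely convergent double series. Its sum is

$$\int_0^\infty|\langle y|A^{-1}|y'\rangle|^2dr=(N+1)^k\,\mathbb E\,e^{-|y|^2-|y'|^2+2(Uy)\cdot y'/\sqrt q}=\frac{\mathbb E\,\phi_q(y'-\sqrt q\,Uy)}{\phi_N(y')}.$$

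We insert the mixture representation (2) of $\sigma_\theta$ and $\sigma_{\theta'}$ and apply Bayes' formula to $(\theta',y')$. Then $K$ is the law of the last variable in the chain

$$y\sim\mathrm{CN}(\sqrt s\,\theta,\nu),\qquad y'\sim\mathrm{CN}(\sqrt q\,Uy,q),\qquad\theta'\sim\mathrm{CN}(\sqrt s\,y'/N,\nu/N).$$

Given $U$, the mean of $\theta'$ is $\kappa U\theta$, and its variance is $sq(\nu+1)/N^2+\nu/N=1-\kappa^2$. □

For $k\ge2$ and $b\ge0$, define the superharmonic prior density

$$\pi_b(\theta)=\int_b^\infty\phi_v(\theta)\,dv.$$

Then $\pi_0\propto|\theta|^{2-2k}$ is Stein's prior, and $\pi_b=\phi_b*\pi_0$.

**Theorem 4.** *Let $k\ge2$, $\nu\ge0$ and $s>0$. For all sufficiently small $\varepsilon>0$, the Bayesian predictive density operator based on the superharmonic prior $\pi=1+\varepsilon\pi_0$ is not minimax.*

**Proof.** We have $m_\pi=1+\varepsilon\pi_1$ and $0\le\pi_1\le1$. Lemma 4 with $\zeta=x$ and $f=\pi/m_\pi(x)$ gives

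$$R_{\mathrm U}-R(\theta,\rho_\pi)\le\mathbb E_\theta\log\frac{1+\varepsilon K_{\theta,x}[\pi_0]}{1+\varepsilon\pi_1(x)}\le\varepsilon\Lambda(\theta)+\frac{\varepsilon^2}2,$$

where $\Lambda(\theta)=\mathbb E_\theta\{K_{\theta,x}[\pi_0]-\pi_1(x)\}$.

When $\zeta=x\sim\mathrm{CN}(\theta,1)$, the variable (11) has the law $\mathrm{CN}(\theta,2-2\kappa\operatorname{Re}U)$ given $U$. Also, $\mathbb E_\theta\pi_1(x)=\pi_2(\theta)$. Thus, with an oriented integral,

$$\Lambda(\theta)=\mathbb E\int_{2-2\kappa\operatorname{Re}U}^{2}\phi_v(\theta)\,dv.$$

The event $\operatorname{Re}U\ge0$ contributes at most $Ce^{-|\theta|^2/2}$. Its complement contributes at most $-C^{-1}e^{-|\theta|^2/(2+\kappa/2)}$, because $\operatorname{Re}U\le-1/2$ has positive probability. Hence, $\Lambda(\theta)<0$ for large $|\theta|$. We fix such a $\theta$ and take $\varepsilon<2|\Lambda(\theta)|$. □

In the classical limit $N\to\infty$ with $s/N$ fixed, $U$ tends to one, and the negative contribution disappears.

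For slowly varying priors, the two bounds of Lemma 4 nearly coincide. Put $\ell(\theta)=(L^2+|\theta|^2)^{1/2}$, where $L\ge1$.

**Proposition 1.** *Suppose that $\pi=e^u$, where $u\in C^3$ and $\|\nabla^ju\|\le A\ell^{-j}$ for $j=1,2,3$. Then*

$$\Big|R_{\mathrm U}-R(\theta,\rho_\pi)+c\,\frac{\Delta\sqrt\pi}{\sqrt\pi}(\theta)\Big|\le C\ell(\theta)^{-3},$$

*where $C$ depends only on $A$ and $k$.*

**Theorem 5.** *Let $k\ge2$, $a>0$, $L\ge1$ and $\pi(\theta)=(L^2+|\theta|^2)^{-a}$.*

(1) *$\rho_\pi$ is admissible for the heterodyne measurement if and only if $a\ge k-1$.*

(2) *If $a<2k-2$ and $L$ is sufficiently large, depending on $a$, $k$ and $c$, then $R(\theta,\rho_\pi)<R_{\mathrm U}$ for all $\theta$. If $a>2k-2$, then $\rho_\pi$ is not minimax.*

(3) *If $a=k-1$, then $\rho_\pi$ attains equality in (9).*

**Proof.** Proposition 1 applies with $A$ independent of $L$, and

$$-\frac{\Delta\sqrt\pi}{\sqrt\pi}=\frac{a\{2kL^2+(2k-2-a)|\theta|^2\}}{\ell^4}\ge\frac{a(2k-2-a)}{\ell^2}.$$

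Since $\ell\ge L$, the first assertion of (2) follows. Moreover, $|\theta|^2\{R_{\mathrm U}-R(\theta,\rho_\pi)\}\to ca(2k-2-a)$, which gives the second assertion and (3). The risk is bounded and $m_\pi$ is comparable to $(1+|x|)^{-2a}$. Hence, (1) follows from Theorem 3. □

For $k\ge3$, we can choose $k<a<2k-2$, and then the prior is proper. This is a quantum counterpart of Strawderman's proper Bayes minimax estimators [20].

The last theorem gives explicit constants and covers Stein's prior itself.

**Theorem 6.** *Suppose that $k\ge3$, $b\ge0$ and*

$$(k+2)\Big\{1-\frac{s}{(1+b)N(N+1)}\Big\}^2\ge4.\tag{12}$$

*Then $R(\theta,\rho_{\pi_b})<R_{\mathrm U}$ for all $\theta$, and $\rho_{\pi_b}$ is admissible for the heterodyne measurement.*

Proposition 1 and Theorem 6 are proved in Appendix A.

For $b=9$, condition (12) holds for all $k\ge3$, $\nu$ and $s$. For Stein's prior, it holds whenever $k\ge4(1+1/N)^2-2$, in particular when $k\ge3$ and $N\ge9$. In this range, the uniform prior and Stein's prior are both minimax, while by Theorem 4 some of their mixtures are not.

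Two questions are not settled here. One is whether Stein's prior is minimax when (12) fails, in particular for $k=2$. The other is to characterize admissibility over all measurements: Theorems 3, 5 and 6 assert admissibility only for the heterodyne measurement.

## Appendix A. Proofs

**Proof of Lemma 3.** Let $M>0$ bound the risk. By Markov's inequality, for every $\theta$ there is an $x$ with $|x-\theta|\le2\sqrt k$ and $D(\sigma_\theta\|\rho_\pi(x))\le4M$. Jensen's inequality gives $\log\operatorname{Tr}\sigma\rho\ge\operatorname{Tr}\sigma\log\rho$. Therefore,

$$\int\phi_{2\nu+1}(\sqrt s(\theta'-\theta))\,d\pi(\theta'\mid x)=\operatorname{Tr}\sigma_\theta\rho_\pi(x)\ge e^{-4M-kg(\nu)}.$$

Hence, there are $r$ and $C$, independent of $\theta$, such that the ball $B(\theta,r)$ has posterior probability at least $1/C$. Putting $w(\theta)=\pi(B(\theta,r))$, we obtain

$$Cw(\theta)\ge m_\pi(x)\ge e^{-(r+1+2\sqrt k)^2}\pi(B(\theta,r+1)).$$

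Thus, $w(\theta')\le Cw(\theta)$ for $|\theta'-\theta|\le1$. By iteration, $w(\theta')\le C^{1+|\theta'-\theta|}w(\theta)$ for all $\theta,\theta'$.

Now let $x$ be arbitrary. Covering $\mathbb C^k$ by a lattice of balls of radius $r$ gives

$$\int e^{\alpha|\theta-x|}\phi(x-\theta)\,d\pi(\theta)\le C_\alpha w(x)\le C_\alpha e^{r^2}m_\pi(x).\qquad\square$$

**Proof of Theorem 3.** We follow the methods of Blyth [21], Stein [22] and Brown [8]. The link to the quantum problem is the monotonicity of relative entropy, which we apply to a state preparation for sufficiency and to a measurement for necessity.

*Sufficiency.* Suppose that $m=m_\pi$ is recurrent. By truncation, there are Lipschitz functions $\tilde j_n$ with compact support and values in $[0,1]$, equal to one on the unit ball, such that $\varepsilon_n=\int|\nabla\tilde j_n|^2m\,dx\to0$. Let $j_n(\theta)$ be the average of $\tilde j_n$ over $B(\theta,1)$. By Lemma 3, $\alpha=1+\sup|\nabla\log m|$ is finite. Put

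$$e_n(x)=\int e^{-\alpha|y-x|}|\nabla\tilde j_n(y)|^2dy>0.$$

Then $\int e_nm\,dx\le C\varepsilon_n$ and $e_n(0)\le C\varepsilon_n$. Since $|\nabla j_n(\theta)|^2\le C\int_{B(\theta,1)}|\nabla\tilde j_n|^2$, integration along a segment gives

$$|j_n(\theta)-j_n(x)|\le Ce^{\alpha|\theta-x|}\sqrt{e_n(x)}.\tag{A1}$$

As $j_n(0)=1$, it follows that $j_n\to1$ pointwise.

Let $m_n$ and $\rho_n$ be the marginal density and the Bayesian predictive density operator of the finite prior $j_n^2\pi$, which is nonzero for large $n$. By monotonicity, $D(\rho_n(x)\|\rho_\pi(x))$ is at most the Kullback–Leibler divergence between the two posteriors. Hence, for every $v>0$,

$$\frac{m_n(x)}{m(x)}D(\rho_n(x)\|\rho_\pi(x))\le\int\Big(j_n^2\log\frac{j_n^2}{v}-j_n^2+v\Big)d\pi(\theta\mid x)\le\int\frac{(j_n^2-v)^2}{v}\,d\pi(\theta\mid x).$$

Take $\sqrt v=j_n(x)+\sqrt{e_n(x)}$. By (A1), the last integrand is at most $e_n(x)H^2(H+2)^2$, where $H=1+Ce^{\alpha|\theta-x|}$. Lemma 3 now gives

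$$\int m_nD(\rho_n\|\rho_\pi)\,dx\le C\varepsilon_n\to0.$$

Suppose that $R(\theta,\rho')\le R(\theta,\rho_\pi)$ for all $\theta$. By (6), $\int m_nD(\rho_n\|\rho')\,dx\to0$ as well. Pinsker's inequality gives $\int m_n\|\rho'-\rho_\pi\|_1^2\,dx\to0$. Since $m_n\to m$ pointwise, Fatou's lemma shows that $\rho'=\rho_\pi$ almost everywhere. Thus, $\rho_\pi$ is admissible for the heterodyne measurement.

*Necessity, step 1: approximation by Bayes procedures.* Suppose that $\rho$ has bounded risk and is admissible for the heterodyne measurement. Let $\mathcal A$ be the set of measurable maps $\rho'$ with $\rho'(x)\ge0$ and $\operatorname{Tr}\rho'(x)\le1$. It is a closed, bounded and convex subset of the Hilbert space of Hilbert–Schmidt-valued functions that are square integrable against $\phi$. Hence, it is weakly compact.

By (5) and Fatou's lemma, each $R(\theta,\cdot)$ is convex and lower semicontinuous on $\mathcal A$, and so it is weakly lower semicontinuous. An element of $\mathcal A$ can be completed to trace one without increasing its risk.

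Fix $\varepsilon>0$. No element of $\mathcal A$ satisfies $R(\theta,\rho')\le R(\theta,\rho)-\varepsilon\mathbf 1_{\{\theta=0\}}$ for all $\theta$. By compactness, these inequalities are already inconsistent on a finite set $F\ni0$. The set

$$\mathcal C=\{y\in\mathbb R^F\mid y_\theta\ge R(\theta,\rho')-R(\theta,\rho)\text{ on }F\text{ for some }\rho'\in\mathcal A\}$$

is closed and convex, and it does not contain $-\varepsilon\mathbf 1_{\{0\}}$. Hence, there is a vector $\mu$ such that $\sum_\theta\mu_\theta y_\theta>-\varepsilon\mu_0$ on $\mathcal C$. Since $\mathcal C$ contains the nonnegative orthant, $\mu\ge0$ and $\mu_0>0$. We normalize $\mu_0=1$ and regard $\mu$ as a prior.

For $0<t<1$, the operator $(1-t)\rho_\mu+t\rho$ has finite risk, which is at most $R(\theta,\rho_\mu)-\log(1-t)$. Letting $t\downarrow0$ gives $\int\{R(\theta,\rho)-R(\theta,\rho_\mu)\}\,d\mu\le\varepsilon$. By (6), there are therefore finitely supported priors $\mu_n$ whose marginal densities $m_n$ and Bayesian predictive density operators $\rho_n$ satisfy

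$$m_n\ge\phi,\qquad\int m_nD(\rho_n\|\rho)\,dx\to0.\tag{A2}$$

*Step 2: the limiting prior.* Along a subsequence, $\rho_n(x)\to\rho(x)$ in trace norm for almost every $x$. The heterodyne distribution of $\rho_n(x)$ is the law of $\sqrt s\,\theta+\sqrt{1+\nu}\,z$, where $\theta\sim\mu_n(\cdot\mid x)$ and $z\sim\mathrm{CN}(0,1)$ are independent. By Lévy's continuity theorem, $\mu_n(\cdot\mid x)$ converges weakly to a probability measure $P_x$, and $\rho(x)=\int\sigma_\theta\,dP_x$.

For two such points $x$ and $x_0$,

$$m_n(x)\phi(x_0-\theta)\,d\mu_n(\theta\mid x)=m_n(x_0)\phi(x-\theta)\,d\mu_n(\theta\mid x_0).$$

Integrating nonnegative continuous functions with compact support shows that $m_n(x)/m_n(x_0)$ has a finite positive limit. It also shows that $dP_x\propto\phi(x-\theta)\,d\pi$, where $d\pi=dP_{x_0}/\phi(x_0-\theta)$. Thus, $m=m_\pi$ is finite almost everywhere. It is then finite everywhere, because a Laplace transform has a convex domain. We conclude that $\rho=\rho_\pi$ almost everywhere.

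*Step 3: recurrence.* An exponential tilt of $\pi(\cdot\mid x)$ is the posterior at another point, and Lemma 3 bounds all posterior covariances. Therefore, the heterodyne outcome $y$ of the state $\rho_\pi(x)$ satisfies

$$\log\mathbb E\,e^{\xi\cdot(y-\sqrt s\,\delta_\pi(x))}\le C|\xi|^2$$

for all $x$ and $\xi$. Monotonicity and the variational formula for the Kullback–Leibler divergence give

$$D(\rho_n(x)\|\rho_\pi(x))\ge\sup_\xi\{\sqrt s\,\xi\cdot(\delta_{\mu_n}-\delta_\pi)-C|\xi|^2\}=\frac{s}{4C}|\delta_{\mu_n}-\delta_\pi|^2.$$

Put $j_n=\sqrt{m_n/m}$. Then $\delta_{\mu_n}-\delta_\pi=\nabla\log j_n$, so (A2) implies $\int|\nabla j_n|^2m\,dx\to0$. On the unit ball, $j_n\ge\sqrt{\phi/m}$ is bounded below by a positive constant independent of $n$.

Finally, $\int j_n^2m\,dx<\infty$. Multiplying $j_n$ by a cutoff at a large radius $r$ gives a function with compact support and energy at most $2\int|\nabla j_n|^2m\,dx+Cr^{-2}\int j_n^2m\,dx$. Letting $r\to\infty$ and then $n\to\infty$ shows that $m$ is recurrent. □

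**Proof of Proposition 1.** Fix $\theta$, and write $\ell=\ell(\theta)$, $\gamma=\nabla u(\theta)/2$ and $\zeta=x+\gamma$. For $\theta'=\theta+\xi$, put

$$w(\theta')=u(\theta')-u(\theta)-2\gamma\cdot\xi.$$

Since $\ell(\theta')\ge\ell/(1+|\xi|)$, Taylor's theorem gives

$$|w|\le C|\xi|,\qquad|w|\le C\ell^{-2}(1+|\xi|)^4,\qquad\big|w-\tfrac12\xi^\top\nabla^2u(\theta)\xi\big|\le C\ell^{-3}(1+|\xi|)^6.\tag{A3}$$

Let $P=\mathrm{CN}(\zeta,1)$ and $K=K_{\theta,\zeta}$. The posterior has density $e^w/P[e^w]$ with respect to $P$. For $M=P$ and $M=K$,

$$\pm M[w]\le\log M[e^{\pm w}]\le\pm M[w]+M[w^2e^{|w|}].$$

Hence, Lemma 4 gives

$$\big|\operatorname{Tr}\sigma_\theta\{\log\rho_\pi(x)-\log\rho_{\mathrm U}(\zeta)\}-K[w]+P[w]\big|\le(K+P)[w^2e^{|w|}].\tag{A4}$$

We average over $x\sim\mathrm{CN}(\theta,1)$. Under $P$, the variable $\xi$ then has the law $\mathrm{CN}(\gamma,2)$. Under $K$ and given $U$, it has the law $\mathrm{CN}((1-\kappa U)\gamma,\,2-2\kappa\operatorname{Re}U)$. These means are $O(\ell^{-1})$, and the variances are at most four. By (A3), the right side of (A4) has mean $O(\ell^{-4})$, and

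$$\mathbb E_\theta\{K[w]-P[w]\}=-\frac{\kappa\,\mathbb EU}2\Delta u(\theta)+O(\ell^{-3})=-\frac c2\Delta u(\theta)+O(\ell^{-3}).$$

By (7), $\mathbb E_\theta D(\sigma_\theta\|\rho_{\mathrm U}(\zeta))=R_{\mathrm U}+c|\nabla u(\theta)|^2/4$. The assertion follows from $\Delta\sqrt\pi/\sqrt\pi=\Delta u/2+|\nabla u|^2/4$. □

**Proof of Theorem 6.** Put $z=x-\theta$ and $t=|x|^2$. The Gaussian prior $\phi_{r-1}$ has the marginal density $\phi_r$ and the Bayesian predictive density operator $\rho^{(r)}(x)=\tau_{N-s/r}(\sqrt s(1-1/r)x)$. Thus,

$$m_{\pi_b}(x)\rho_{\pi_b}(x)=\int_{1+b}^\infty\phi_r(x)\rho^{(r)}(x)\,dr.\tag{A5}$$

Let $\epsilon=s/(N+v)$, where $v$ is uniform on $[0,1]$. From (3),

$$g(N-s/r)-g(N)=\mathbb E_\epsilon\log(1-\epsilon/r),\qquad sg'(N-s/r)=\mathbb E_\epsilon\frac{\epsilon r}{r-\epsilon}.$$

Substituting these into (4) and completing the square, we obtain

$$\log\phi_r(x)+\operatorname{Tr}\sigma_\theta(\log\rho^{(r)}-\log\rho_{\mathrm U})=-\mathbb E_\epsilon\Big[k\log(r-\epsilon)+\frac{Z_\epsilon}{r-\epsilon}\Big],\tag{A6}$$

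where $Z_\epsilon=|x-\epsilon z|^2+k\epsilon(1-\epsilon)$.

Put $d=s/(N+1)$ and $\eta=\epsilon-d$. Then $0\le\eta\le\epsilon\le1$ and $\eta\le s/\{N(N+1)\}<1$. We discard $r<1+b+d$ in (A5) and shift the variable by $d$. This gives

$$\rho_{\pi_b}(x)\ge\int_{1+b}^\infty\frac{\phi_{r+d}(x)}{\phi_r(x)}\rho^{(r+d)}(x)\,\frac{\phi_r(x)}{m_{\pi_b}(x)}\,dr.$$

Under the probability density $\phi_r(x)/m_{\pi_b}(x)$, the variable $y=1/r$ has a density $p_t(y)\propto y^{k-2}e^{-ty}$ on $(0,y_0)$, where $y_0=1/(1+b)$. Let $\langle\cdot\rangle$ denote the mean under $p_t$, and put

$$\mu(t)=\langle y\rangle,\qquad f(t)=\Big\langle\frac y{1-\eta y}\Big\rangle.$$

By the monotonicity and concavity of (5), together with (A6),

$$R_{\mathrm U}-R(\theta,\rho_{\pi_b})\ge\mathbb E_\epsilon\mathbb E_\theta\big[-k\langle\log(1-\eta y)\rangle+t\mu-Z_\epsilon f\big].$$

Gaussian integration by parts gives

$$\mathbb E_\theta[Z_\epsilon f]=\mathbb E_\theta\big[tf-\epsilon(kf+2tf')+\epsilon^2(tf''+kf')\big].$$

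Also, $\langle H\rangle'=-\operatorname{Cov}(H,y)$ for functions $H(y)$, so $f-\mu=\eta(\mu f-f')$. Using $-\log(1-\eta y)\ge\eta y$, we see that it suffices to prove that

$$Q=k\eta\mu+(k\epsilon-\eta t\mu)f+(\eta+2\epsilon)tf'-\epsilon^2(tf''+kf')$$

is positive for all $t>0$.

Put $B=y_0p_t(y_0)$. Integration by parts in $y$ gives

$$t\mu=k-1-B,\qquad-t\langle H\rangle'=\langle yH'(y)\rangle-B\{H(y_0)-\langle H\rangle\}.\tag{A7}$$

In particular, $t\mu\le k-1$ and $-t\mu'<\mu$. Since $B'=-B(y_0-\mu)$,

$$(t\mu)''=-B\{(y_0-\mu)^2-\operatorname{Var}y\}\le0.$$

Here, we used the fact that a nonnegative variable with a log-concave density, in this case $y_0-y$, has standard deviation at most its mean [23]. As $\mu'\le0$, it follows that $t\mu''+k\mu'\le0$.

Next, write $f=\mu+f_2$, where $f_2=\langle G\rangle$ and $G(y)=\eta y^2/(1-\eta y)$. The function $G$ is nonnegative, nondecreasing and convex. By (12), $G'=(1-\eta y)^{-2}-1\le(k-2)/4$. Hence, (A7) gives

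$$0\le-tf_2'\le\frac{k-2}4\mu.$$

By Jensen's inequality and $y-\mu\le1$,

$$f_2''=\langle(G-f_2)(y-\mu)^2\rangle\le\langle(G-G(\mu))(y-\mu)^2\rangle\le\langle(G-G(\mu))(y-\mu)\rangle=-f_2'.$$

Combining these bounds, we obtain

$$Q>(k\epsilon+\eta)\mu-(\eta+2\epsilon)\mu-(\eta+2\epsilon+\epsilon^2)\frac{k-2}4\mu\ge0,$$

because $\eta+2\epsilon+\epsilon^2\le4\epsilon$. Therefore, $R(\theta,\rho_{\pi_b})<R_{\mathrm U}$ for all $\theta$.

Finally, $m_{\pi_b}=\pi_{1+b}$ is comparable to $(1+|x|)^{2-2k}$, so it is recurrent. Theorem 3 gives admissibility for the heterodyne measurement. □

## References

1. Tanaka, F.; Komaki, F. Bayesian predictive density operators for exchangeable quantum-statistical models. *Phys. Rev. A* **2005**, *71*, 052323.
2. Koyama, T.; Matsuda, T.; Komaki, F. Minimax estimation of quantum states based on the latent information priors. *Entropy* **2017**, *19*, 618.
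3. Quadeer, M.; Tomamichel, M.; Ferrie, C. Minimax quantum state estimation under Bregman divergence. *Quantum* **2019**, *3*, 126.
4. Hayashi, M.; Dasgupta, A.; Warsi, N.A. Haar-Bayesian pure-state prediction under relative-entropy loss: Arbitrary-effect reduction and global optimality. *arXiv* **2026**, arXiv:2609.10072.
5. Komaki, F. A shrinkage predictive distribution for multivariate normal observables. *Biometrika* **2001**, *88*, 859–864.
6. George, E.I.; Liang, F.; Xu, X. Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Stat.* **2006**, *34*, 78–91.
7. Brown, L.D.; George, E.I.; Xu, X. Admissible predictive density estimation. *Ann. Stat.* **2008**, *36*, 1156–1170.
8. Brown, L.D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Stat.* **1971**, *42*, 855–903.
9. Pirandola, S.; Spedalieri, G.; Braunstein, S.L.; Cerf, N.J.; Lloyd, S. Optimality of Gaussian discord. *Phys. Rev. Lett.* **2014**, *113*, 140405.
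10. Fujiwara, A.; Yamagata, K. Efficiency of estimators for locally asymptotically normal quantum statistical models. *arXiv* **2022**, arXiv:2209.00832.
11. Salmon, W.; Strelchuk, S.; Arvidsson-Shukur, D.R.M. James–Stein estimation in quantum Gaussian sensing. *arXiv* **2024**, arXiv:2404.02203.
12. Rhodes, L.A.; Moore, S.W.; Dunningham, J.A. James–Stein estimation for quantum sensing schemes. *arXiv* **2026**, arXiv:2607.12651.
13. De Palma, G.; Trevisan, D.; Giovannetti, V. Gaussian states minimize the output entropy of one-mode quantum Gaussian channels. *Phys. Rev. Lett.* **2017**, *118*, 160503.
14. De Palma, G. New lower bounds to the output entropy of multi-mode quantum Gaussian channels. *IEEE Trans. Inf. Theory* **2019**, *65*, 5959–5968.
15. Efroimovich, S.Y. Information contained in a sequence of observations. *Probl. Inf. Transm.* **1979**, *15*, 178–189.
16. Carlen, E.A. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* **1991**, *101*, 194–211.
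17. Levit, B.Y. On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **1980**, *25*, 552–568.
18. Bickel, P.J. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Stat.* **1981**, *9*, 1301–1309.
19. Sutter, D.; Berta, M.; Tomamichel, M. Multivariate trace inequalities. *Commun. Math. Phys.* **2017**, *352*, 37–58.
20. Strawderman, W.E. Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Stat.* **1971**, *42*, 385–388.
21. Blyth, C.R. On minimax statistical decision procedures and their admissibility. *Ann. Math. Stat.* **1951**, *22*, 22–42.
22. Stein, C. A necessary and sufficient condition for admissibility. *Ann. Math. Stat.* **1955**, *26*, 518–522.
23. Barlow, R.E.; Proschan, F. *Mathematical Theory of Reliability*; Wiley: New York, NY, USA, 1965.
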